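\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tabularx}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Testing and verifying independent censoring for hierarchical survival endpoints in cluster-randomized trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of win probabilities in cluster-randomized trials assume that censoring is independent of the event times given baseline covariates. With independent survival times, data can neither contradict nor support this assumption. We show that clustering makes both possible. First, we determine all of its observable implications. Under continuity and positivity, a distribution of cluster records is compatible with independent censoring if and only if the comparison of two clusters over their common follow-up is invariant to swapping their censoring. With discrete covariates, this gives a finite-sample test that is consistent against every incompatible distribution. Second, suppose that outcomes are positively dependent within clusters and that the censoring hazard is a bounded monotone function, otherwise unknown, of past outcomes, future outcomes, and latent prognosis. The bias of the usual analysis is then bounded by an observable contrast, and undetectable censoring causes no bias. With $m$ clusters of size $N$ per arm, we construct confidence intervals that are valid under all such mechanisms and have length of order $m^{-1/2}+(mN)^{-1/3}$ when censoring is in fact noninformative. This rate is optimal. Without the within-cluster dependence, the monotonicity, or the bound on the hazard, valid intervals cannot shrink at all.
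\end{abstract}

\section{Introduction}
\label{sec:intro}

Win statistics compare treated and control participants on several event times taken in order of clinical priority \cite{buyse,pocock}. Fang and Li \cite{fangli} defined win, loss, and tie probabilities at a fixed restriction time for cluster-randomized trials (CRTs) and gave doubly robust estimators of them. Related estimators exist for survival curves and while-alive event rates \cite{fangwang,fangzhao}. Double robustness protects against a wrong working model. It gives no protection when participants leave the trial because of how they are about to fare. Fang and Li exclude this by assuming that the censoring times of a cluster are independent of its event times given baseline covariates. They allow arbitrary dependence among the censoring times and among the event times.

For independent survival times, every distribution of the observed data has an independent censoring explanation \cite{tsiatis}, and the survival curve is otherwise known only within wide bounds \cite{peterson}. Identification can be restored by fixing the copula of the event and censoring times \cite{zheng}, or by structural assumptions on covariates or repeated spells \cite{heckman,abbring}. Tedesco \cite{tedesco} recently combined an excluded covariate with an Archimedean model, and noted that the accompanying log-rank diagnostic can miss dependent censoring. For missing outcomes in CRTs, the available remedy is sensitivity analysis \cite{wang}.

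Clustered records contain more information. Independent censoring identifies a multivariate survival function and restricts the observed distribution \cite{dabrowska,pruitt,gill}. Huang and Wolfe \cite{huangwolfe} modeled informative censoring through a parametric shared frailty. Huang, Wolfe, and Hu \cite{huanghu}, the closest earlier work, tested for it by correlating the failure and censoring residuals of clusters. To our knowledge, two questions have remained open. Which violations of independent censoring can be detected from clustered records? If none is detected, is the analysis correct? The first has been answered for data missing completely at random \cite{berrett}, but there the observation pattern is always seen, whereas death hides the censoring time.

We answer the first question by a single symmetry of pairs of clusters, valid for any cluster size and any number of nonfatal components. It uses comparisons over common follow-up, as in Oakes's concordance test \cite{oakes}. For the second, we replace independence by a sign restriction: worse prognosis may increase dropout by any bounded amount, or it may decrease it. We then bound the bias by the excess censoring among participants whose cluster-mate died early, and we find the optimal length of confidence intervals that are valid over this model. The cluster-mate plays a role like that of a shadow variable for missing data \cite{dhault,limiao}, although it is itself censored and need not satisfy an exclusion restriction. That monotonicity can stabilize an inverse problem near a constant solution is known from instrumental regression \cite{chetverikov}. Table \ref{tab:summary} compares these approaches.

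\begin{table}[t]
\centering\small
\caption{Approaches to possibly informative censoring.}
\label{tab:summary}
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Reference & Structure & Conclusion\\
\midrule
Tsiatis \cite{tsiatis} & Independent participants & No observable implications\\
Tedesco \cite{tedesco} & Excluded covariate, Archimedean model & Identification and a diagnostic\\
Huang et al.\ \cite{huangwolfe,huanghu} & Frailty shared by events and censoring & Parametric fit and a residual test\\
Fang and Li \cite{fangli} & Independent censoring & Doubly robust win statistics\\
\midrule
This article & Continuity and positivity & All observable implications\\
This article & Monotone censoring, dependent outcomes & Bias bound and rate-optimal intervals\\
\bottomrule
\end{tabularx}
\end{table}

Section \ref{sec:test} gives the characterization and the test. Section \ref{sec:verify} gives the bias bound, Section \ref{sec:rates} treats confidence intervals, and Section \ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

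\section{Observable implications of independent censoring}
\label{sec:test}

\subsection{Notation and estimands}

Each arm $A=a\in\{0,1\}$ contributes $m$ independent and identically distributed clusters, and the two arms are independent. We write $\E_a$ for expectation in arm $a$ and usually omit the cluster index. The baseline record $\bm L$ of a cluster includes its size $N$. Member $j$ has a censoring time $C_j$ and event times $\bm T_j=(D_j,T_j^1,\ldots,T_j^Q)\in(0,\infty]^{Q+1}$. Here $D_j$ is the death time, and a nonfatal event occurs only if its time precedes $D_j$. The restricted outcome $\bm Y_j$ lists the times of the events that occur before the restriction time $\tau$, with the value $\tau$ for the others. Put $R_j=D_j\wedge\tau$, $U_j=R_j\wedge C_j$, and $\Delta_j=\ind(R_j\leq C_j)$. The record $O_j$ consists of $U_j$, $\Delta_j$, and the events through $U_j$, and $O=(O_1,\ldots,O_N)$.

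Let $h_r$, $r\in\{+,-,=\}$, indicate a win, loss, or tie under a hierarchy that begins with death and has indifference thresholds in $[0,\tau)$. The cluster-average estimands of \cite{fangli} are
\[
\lambda^r=\iint h_r\,dF_1\,dF_0,\qquad
\int B\,dF_a=\E_a\Big\{\frac1N\sum_{j=1}^NB(\bm Y_j)\Big\}.
\]
Let $\Lambda_j$ be the cumulative cause-specific hazard of observed censoring for member $j$ given $(A,\bm L)$. Inverse probability of censoring weighting targets
\begin{equation}
\widetilde\lambda^r=\iint h_r\,d\widetilde F_1\,d\widetilde F_0,\qquad
\int B\,d\widetilde F_a=\E_a\Big\{\frac1N\sum_{j=1}^N\Delta_je^{\Lambda_j(R_j)}B(\bm Y_j)\Big\}.
\label{eq:ipcw}
\end{equation}
This is a functional of the observed distribution. With positivity, it equals $\lambda^r$ under the following assumption, which is the part of Assumption 8 of \cite{fangli} that concerns events before $\tau$.

\begin{assumption}[Independent censoring]
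\label{ass:ind}
Given $(A,\bm L)$, the vector $(C_1,\ldots,C_N)$ is independent of $(\bm Y_1,\ldots,\bm Y_N)$.
\end{assumption}

We call a distribution of $(A,\bm L,O)$ \emph{compatible} if some distribution satisfying Assumption \ref{ass:ind} generates it.

\subsection{Swapping censoring between clusters}

Take independent records $O$ and $O'$ with the same $(A,\bm L)$. Follow the two members in position $j$ until $V_j=U_j\wedge U_j'$. Let $\mathcal W$ consist of $\bm V=(V_1,\ldots,V_N)$ and the event histories of both clusters through these times. The information on who was censored is kept separately, as
\[
\sigma_j=\ind(U_j<U_j',\ \Delta_j=0)-\ind(U_j'<U_j,\ \Delta_j'=0).
\]
The observed distribution is \emph{swap symmetric} if, for almost every $(A,\bm L)$,
\begin{equation}
(\mathcal W,\sigma_1,\ldots,\sigma_N)\ \overset d=\ (\mathcal W,-\sigma_1,\ldots,-\sigma_N).
\label{eq:swap}
\end{equation}

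\begin{condition}[Continuity and joint positivity]
\label{cond:reg}
Given $(A,\bm L)$, no $U_j$ has an atom in $[0,\tau)$, and $\Prb(U_1=\cdots=U_N=\tau)>0$.
\end{condition}

\begin{theorem}[Characterization of independent censoring]
\label{thm:char}
An observed distribution satisfying Condition \ref{cond:reg} is compatible if and only if it is swap symmetric.
\end{theorem}

Necessity follows by exchanging the two censoring vectors. The substance of Theorem \ref{thm:char} is the converse. There are no further inequality constraints, and comparisons of three or more clusters add no restrictions. No joint density is assumed, so members of a cluster may be censored at the same moment. When $N=1$ and $Q=0$, \eqref{eq:swap} always holds, which recovers Tsiatis's theorem \cite{tsiatis}.

\subsection{A finite-sample test}

Suppose that $(A,\bm L)$ takes finitely many values. Within each stratum, form as many disjoint pairs of clusters as possible without looking at their records, and let $n$ be the total number of pairs. Let $\mathcal B_1,\mathcal B_2,\ldots$ be a countable generating $\pi$-system for $(A,\bm L,\mathcal W,\bm\sigma)$. For pair $p$, let $\phi_{lp}$ be the indicator of $\mathcal B_l$ minus the same indicator evaluated with $-\bm\sigma$ in place of $\bm\sigma$. For $\bm e\in\{-1,1\}^n$, define
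\[
\mathcal T(\bm e)=\sup_{l\geq1}2^{-l}\Big|\frac1n\sum_{p=1}^ne_p\phi_{lp}\Big|.
\]
The test rejects when at most a fraction $\alpha$ of the vectors $\bm e$ satisfy $\mathcal T(\bm e)\geq\mathcal T(1,\ldots,1)$.

\begin{theorem}[Level and consistency]
\label{thm:test}
Under Condition \ref{cond:reg}, the rejection probability is at most $\alpha$ for every $m$ and every compatible distribution. It tends to one as $m\to\infty$ at every incompatible distribution.
\end{theorem}

No working model is fitted. Every test of Assumption \ref{ass:ind} has power at most its level at compatible distributions, so no test is consistent against a larger set of alternatives.

\section{Verification of independent censoring}
\label{sec:verify}

\subsection{Assumptions}

A compatible distribution could still have arisen from informative censoring. We now give conditions that exclude this. Let $N\geq2$, and let $\bm X$ collect $\bm T_1,\ldots,\bm T_N$ and any latent prognostic variables, oriented so that larger values are better. We order $\bm X$ coordinatewise. A measurable set is a \emph{lower set} if it contains every point below any of its points.

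\begin{assumption}[Monotone censoring]
\label{ass:mono}
Given $(A,\bm L,\bm X)$, the time $C_j$ has a hazard $\mu_j(t,\bm X)\leq\bar\mu$ for $t<R_j$. Within an arm, either all the functions $\mu_j(t,\cdot)$ are nonincreasing on $\{D_j>t\}$, or all are nondecreasing there.
\end{assumption}

The dependence of $\mu_j$ on $(A,\bm L)$ is suppressed. The direction is unknown and may differ between arms. Dropout may respond to a past hospitalization, an approaching death, events after $\tau$, the outcomes of other members, and an unmeasured characteristic of the cluster. The joint distribution of the censoring times given $\bm X$ is unrestricted and may itself depend on $\bm X$.

\begin{assumption}[Positive dependence within clusters]
\label{ass:dep}
There are $\rho,\epsilon\in(0,1)$ and positive functions $\underline p,\bar p$ such that, given $(A,\bm L)$, for all $j\neq k$, all $s,\eta\in(0,\tau)$, and every lower set $\mathcal A$,
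\begin{equation}
\Prb(D_k\leq\eta\mid\bm X\notin\mathcal A,\ D_j>s)\leq(1-\rho)\,\Prb(D_k\leq\eta\mid\bm X\in\mathcal A,\ D_j>s)
\label{eq:dep}
\end{equation}
whenever both sides are defined. In addition, $\Prb(D_j>\tau)\geq\epsilon$, $\Prb(D_k\leq\eta,\ D_j>\tau)\geq\underline p(\eta)$, and $\Prb(D_k\leq\eta)\leq\bar p(\eta)$.
\end{assumption}

Assumption \ref{ass:dep} does not involve censoring. It says that unfavorable information about $\bm X$ raises a member's chance of early death by a fixed factor, however small. Section \ref{sec:frailty} verifies it for shared frailty models.

\subsection{An observable bound on the bias}

Under Assumption \ref{ass:mono}, $\Lambda_j$ has a density $\mu_j^o\leq\bar\mu$. We measure how informative censoring is in arm $a$ by
\[
I_a=\E_a\Big\{\frac1N\sum_{j=1}^N\int_0^{U_j}|\mu_j(t,\bm X)-\mu_j^o(t)|\,dt\Big\}.
\]
Thus $I_a=0$ exactly when no participant's censoring hazard depends on $\bm X$ before resolution. Define the constants
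\[
k_0=e^{-\bar\mu\tau},\qquad \Gamma=\frac{2\bar\mu}{\rho\epsilon k_0},\qquad c_0=\tfrac14\rho\epsilon k_0^2e^{-\Gamma\tau}.
\]
Let $Z_k$ indicate that the death of member $k$ is observed by time $\eta$, and set
\begin{equation}
M_j=(1-\Delta_j)e^{-\Gamma U_j}-\int_0^{U_j}e^{-\Gamma t}\,d\Lambda_j(t),\qquad
\kappa_a(\eta)=\E_a\Big\{\frac1{N(N-1)}\sum_{j\neq k}M_jZ_k\Big\}.
\label{eq:kappa}
\end{equation}
The variable $M_j$ is a weighted censoring residual, and $|M_j|\leq1$ because $\Gamma\geq\bar\mu$. The contrast $\kappa_a$ is observable. Its only nuisance function is the participant-level censoring hazard already used in \eqref{eq:ipcw}.

\begin{theorem}[Observable bound on censoring bias]
\label{thm:bound}
Under Assumptions \ref{ass:mono} and \ref{ass:dep}, the following hold for $0<\eta<\tau$.
\begin{enumerate}
\item[(i)] $|\widetilde\lambda^r-\lambda^r|\leq(I_0+I_1)/(2k_0)$.
\item[(ii)] $c_0\,\underline p(\eta)I_a\leq|\kappa_a(\eta)|+\bar\mu\eta\bar p(\eta)$. If $I_a=0$, then $|\kappa_a(\eta)|\leq\bar\mu\eta\bar p(\eta)$.
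\item[(iii)] Suppose also that $C_1,\ldots,C_N$ are independent given $(A,\bm L,\bm X)$ and that $\eta\leq k_0/(4\Gamma)$. Then $c_0\,\underline p(\eta)I_a\leq2|\kappa_a(\eta)|$, and $I_a=0$ if and only if $\kappa_a(\eta)=0$.
\end{enumerate}
\end{theorem}

Two selection effects can reverse the association between one member's censoring and another's death. Earlier dropout changes the composition of the risk set, and the weight $e^{-\Gamma t}$ controls this effect. Censoring also hides some of the cluster-mate's deaths, and taking $\eta$ small controls that one. The proof is conditional on $\bm L$, so inserting the weight $N/\E(N)$ in each expectation gives the same result for the individual-average estimands.

\begin{corollary}[No undetectable bias]
\label{cor:verify}
Suppose that Assumptions \ref{ass:mono} and \ref{ass:dep} hold and that $\eta\bar p(\eta)/\underline p(\eta)\to0$ as $\eta\to0$. If the observed distribution is compatible, then $I_0=I_1=0$ and $\widetilde\lambda^r=\lambda^r$.
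\end{corollary}

In this model, the test of Theorem \ref{thm:test} is therefore consistent against every censoring mechanism that biases a win probability.

\subsection{Specification of outcome dependence}
\label{sec:frailty}

\begin{proposition}[Shared frailty models]
\label{prop:frailty}
Given $(A,\bm L)$ and a frailty $\theta>0$, let the $\bm T_j$ be independent with survival functions $\exp\{-\theta\,\Xi_j(\bm t)\}$. Suppose that $\exp(-v\Xi_j)$ is a survival function for every $v>0$, and that $\Prb(D_j>\tau\mid\theta)\geq e^{-\theta b}$ for a constant $b$. Let $\theta_1<\theta_2$, and let $q\geq2$ be an integer with $\theta_1\leq(1-1/q)\theta_2$. Then \eqref{eq:dep} holds for $\bm X=(-\theta,\bm T_1,\ldots,\bm T_N)$ with
\[
\rho=q^{-2}e^{-\theta_1b}\,\Prb(\theta\leq\theta_1)\,\E\{e^{-\theta b}\ind(\theta\geq\theta_2)\}.
\]
\end{proposition}

Every nondegenerate frailty thus gives some $\rho>0$, and $\rho$ does not depend on $N$ or $Q$. Nested Archimedean copulas have this form under the sufficient nesting condition \cite{mcneil}. This includes the four dependent families used as working models in \cite{fangli}.

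For the remaining bounds, write $\Prb(D_k>t\mid\theta)=e^{-\theta\Xi_k^D(t)}$. Then $\Prb(D_k\leq\eta,D_j>\tau)\geq\Xi_k^D(\eta)\E(\theta e^{-2\theta b})$. Suppose that the marginal death hazards are bounded above and away from zero, so that $\bar p(\eta)\asymp\eta$. We may take $\underline p(\eta)\asymp\eta$ for the Clayton and Frank families, and $\underline p(\eta)\asymp\eta^{\theta_B}$ for the Gumbel and Joe families with outer parameter $\theta_B>1$. Corollary \ref{cor:verify} applies to the first two families, and to the last two when $\theta_B<2$. Theorem \ref{thm:bound} applies to all four without this restriction.

\section{Confidence intervals and optimal rates}
\label{sec:rates}

\subsection{Intervals that are valid under informative censoring}

Let every cluster have size $N\geq2$, and put
\[
r_{m,N}=m^{-1/2}+(mN)^{-1/3}.
\]

\begin{condition}[Early deaths]
\label{cond:early}
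Assumption \ref{ass:dep} holds with $\underline p(\eta)=d_0\eta$ and $\bar p(\eta)=d_1\eta$, and $\Prb(D_j\leq\eta,D_k\leq\eta\mid A,\bm L)\leq d_1\eta^2$ for $j\neq k$.
\end{condition}

\begin{condition}[Estimation of the observed censoring hazard]
\label{cond:fit}
For member $j$ of cluster $i$, there is a nondecreasing estimate $\widehat\Lambda_{ij}$ that starts at zero and is at most $\bar\mu\tau$. The error $e_m=\max_{i,j}\sup_{t\leq\tau}|\widehat\Lambda_{ij}(t)-\Lambda_{ij}(t)|$ satisfies $\E(e_m^2)\leq d_2/m$.
\end{condition}

Condition \ref{cond:early} holds in the Clayton and Frank models above, whose frailties have finite variance. Condition \ref{cond:fit} concerns only the observed distribution. With exchangeable members and no covariates, the truncated pooled Nelson--Aalen estimator always satisfies it (Appendix \ref{app:upper}).

Let $\widehat\lambda^r$ and $\widehat\kappa_a$ be the empirical versions of \eqref{eq:ipcw} and \eqref{eq:kappa}, computed with $\widehat\Lambda_{ij}$ and $\eta=\tau(mN)^{-1/3}/2$. The proposed interval is
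\begin{equation}
\widehat\lambda^r\ \pm\ \Big\{\frac{|\widehat\kappa_0|+|\widehat\kappa_1|}{k_0c_0d_0\eta}+\frac{C_*\,r_{m,N}}{\alpha}\Big\}.
\label{eq:ci}
\end{equation}

\begin{theorem}[Coverage and length]
\label{thm:ci}
There is a constant $C_*$, depending only on $(\tau,\bar\mu,\rho,\epsilon,d_0,d_1,d_2)$, with the following properties for all $m$ and $N$. Under Assumptions \ref{ass:mono} and \ref{ass:dep} and Conditions \ref{cond:early} and \ref{cond:fit}, interval \eqref{eq:ci} covers $\lambda^r$ with probability at least $1-\alpha$. If Assumption \ref{ass:ind} also holds, its expected length is at most $4C_*r_{m,N}/\alpha$.

If the censoring times are known to be independent given $(A,\bm L,\bm X)$, the same statements hold with $\eta=\min\{\tau/2,k_0/(4\Gamma)\}$ and with $m^{-1/2}$ in place of $r_{m,N}$.
\end{theorem}

\subsection{Optimality}

Take $\tau=1$. Let $\mathcal P$ be the class of distributions with exchangeable members and no covariates that satisfy Assumptions \ref{ass:mono} and \ref{ass:dep} and Condition \ref{cond:early}. Its constants are fixed, with $\bar\mu\geq2$, $\rho\leq1/500$, $\epsilon\leq1/8$, $d_0\leq1/16$, and $d_1\geq4$. These values only ensure that the examples in the proofs belong to $\mathcal P$. Let $\mathcal P_{\perp}$ be the subclass in which the censoring times are independent given $(A,\bm X)$. Following the theory of adaptive confidence intervals \cite{cailow}, define
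\[
\mathcal L(\mathcal P)=\inf_{\mathrm{CI}}\ \sup\{\E_P(\text{length of CI}):P\in\mathcal P\text{ satisfies Assumption \ref{ass:ind}}\}.
\]
The infimum is over all intervals that cover $\lambda^+$ with probability at least $1-\alpha$ throughout $\mathcal P$.

\begin{theorem}[Optimal length]
\label{thm:rate}
For fixed $\alpha\in(0,1/2)$, uniformly in $m\geq1$ and $N\geq2$,
\[
\mathcal L(\mathcal P)\asymp m^{-1/2}+(mN)^{-1/3},\qquad \mathcal L(\mathcal P_{\perp})\asymp m^{-1/2}.
\]
\end{theorem}

Verifying independent censoring therefore costs only a constant factor over assuming it exactly when $N\gtrsim\sqrt m$. For smaller clusters, the cube-root term is the price of allowing dependent censoring times. In the least favorable alternative, a few clusters lose participants shortly before death. These clusters look like healthier clusters with poor retention, except at the very start of follow-up.

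\begin{proposition}[Necessity of the assumptions]
\label{prop:need}
Enlarge $\mathcal P$ by deleting any one of the following requirements: (a) inequality \eqref{eq:dep}, (b) monotonicity of the censoring hazard, or (c) its upper bound. Then, for $\alpha\in(0,1/2)$, $\mathcal L$ is bounded below by a positive constant that does not depend on $m$ or $N$.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

Within-cluster dependence is usually counted only as a loss of precision. It also supplies evidence about censoring. Theorem \ref{thm:char} describes all of that evidence, Theorem \ref{thm:bound} shows that it controls the bias under a sign restriction, and Theorem \ref{thm:rate} gives the rate at which it accumulates. The upper bounds use only that $h_r$ is bounded, so they also apply to survival probabilities and restricted means.

Several limitations remain. Monotonicity is an assumption, and Proposition \ref{prop:need} shows that it cannot simply be removed. Assumption \ref{ass:dep} requires the prognostic variables that drive dropout to be at least slightly clustered, so it excludes an unmeasured trait that is unrelated to the outcomes of other members. Joint positivity in Condition \ref{cond:reg} is stronger than the marginal positivity of \cite{fangli}, and the finite-sample test needs discrete strata. Finally, interval \eqref{eq:ci} requires known values of the class constants, and its own constants are very conservative when $\rho$ is small. We have proved optimality in $m$ and $N$ only, and we have not studied performance at the sample sizes of existing trials.

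\appendix

\section{Observable implications}

\subsection{Proof of Theorem \ref{thm:char}}

We condition on $(A,\bm L)$. All constructions below are measurable in this value. Under Assumption \ref{ass:ind}, exchanging the censoring vectors of two independent clusters preserves their joint distribution. It leaves $V_j=R_j\wedge R_j'\wedge C_j\wedge C_j'$ and $\mathcal W$ unchanged, and it almost surely reverses every $\sigma_j$. This proves necessity.

For the converse, assume \eqref{eq:swap}. Let $\zeta_j=1$ if member $j$ of $O$ dies at $V_j<\tau$, let $\zeta_j=-1$ if member $j$ of $O'$ does, and let $\zeta_j=0$ otherwise. The vector $\bm\zeta$ is a function of $\mathcal W$. On $\{V_j<\tau\}$, exactly one of $\zeta_j$ and $\sigma_j$ is nonzero, almost surely. Interchanging $O$ and $O'$ reverses both $\bm\zeta$ and $\bm\sigma$, so \eqref{eq:swap} also gives
\begin{equation}
(\bm V,\bm\zeta,\bm\sigma)\overset d=(\bm V,-\bm\zeta,\bm\sigma).
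\label{eq:swap2}
\end{equation}

\emph{Step 1: factorization of the risk probability.} The function $H(\bm t)=\Prb(\bm U\geq\bm t)$ is continuous and bounded away from zero on $[0,\tau]^N$. For the exit types $e=D$ (death) and $e=C$ (censoring), define measures on $[0,\tau)$ by
\[
\nu_k^e(du;\bm t_{-k})=\frac{\Prb(U_k\in du,\ \text{exit type }e,\ \bm U_{-k}\geq\bm t_{-k})}{H(u,\bm t_{-k})}.
\]
Their sum is $-d_k\log H$, where $d_k$ is the differential in coordinate $k$.

Fix $j\neq k$ and the remaining coordinates $t_l$, which we omit from the notation. We have
\[
\nu_j^D([a,b);v)=\E\Big\{\ind(j\text{ is seen to die in }[a,b),\ U_l\geq t_l\text{ for }l\neq j,k)\,\frac{\ind(U_k\geq v)}{H(U_j,v)}\Big\},
\]
and, for $c<d$,
\[
\frac{\ind(U_k\geq c)}{H(U_j,c)}-\frac{\ind(U_k\geq d)}{H(U_j,d)}
=\frac{\ind(c\leq U_k<d)H(U_j,U_k)}{H(U_j,U_k)^2}-\int_{[c,d)}\frac{\ind(v\leq U_k)\{-H(U_j,dv)\}}{H(U_j,v)^2}.
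\]
Write both numerators as expectations over $O'$, and put
\[
J=\ind(a\leq V_j<b,\ c\leq V_k<d,\ V_l\geq t_l\text{ for }l\neq j,k)/H(V_j,V_k)^2.
\]
Then
\[
\nu_j^D([a,b);c)-\nu_j^D([a,b);d)=\E\{J\,\ind(\zeta_j=1)(\zeta_k+\sigma_k)\}=\tfrac12\E(J\zeta_j\zeta_k).
\]
The term in $\sigma_k$ vanishes by \eqref{eq:swap}, and the last equality then follows from \eqref{eq:swap2}. The right side is symmetric in $j$ and $k$. Hence the integral of the measures $\nu^D_1,\ldots,\nu^D_N$ around every coordinate rectangle is zero, and their integral along an increasing axis-parallel path from $\bm0$ to $\bm t$ does not depend on the path. Call it $-\log S(\bm t)$, and put $K=H/S$. We obtain functions with values between $H$ and $1$ such that
\[
H=SK,\qquad -d_k\log S=\nu_k^D,\qquad -d_k\log K=\nu_k^C\qquad(k=1,\ldots,N).
\]

\emph{Step 2: construction of the two distributions.} Let $O^{\bm t}$ be the record stopped at $\bm t$. It shows $O_j$ if $U_j<t_j$, and otherwise shows that $U_j\ge t_j$ together with the nonfatal events through $t_j$. Define
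\[
\Phi_{\bm t}=\frac{\ind(\text{no }j\text{ is censored before }t_j)}{K(\bm U\wedge\bm t)},\qquad
\Psi_{\bm t}=\frac{\ind(\text{no }j\text{ is seen to die before }t_j)}{S(\bm U\wedge\bm t)}.
\]
Obtain $\bm t'$ from $\bm t$ by increasing coordinate $k$, and put $\bm w=(\bm U\wedge\bm t)_{-k}$. Let $N_k^C$ count the observed censoring of member $k$. Step 1 gives
\[
\Phi_{\bm t}-\Phi_{\bm t'}=\ind(\Phi_{\bm t}>0)\int_{[t_k,t_k')}\frac{dN_k^C(u)-\ind(U_k\geq u)\,\nu_k^C(du;\bm w)}{K(u,\bm w)}.
\]
Multiply the counting term by $H(u,\bm w)/H(u,\bm w)$, and again write both numerators as expectations over $O'$. For bounded $f$, this yields
\[
\E\{f(O^{\bm t})(\Phi_{\bm t}-\Phi_{\bm t'})\}
=\E\Big\{\sigma_k\,\frac{f(O^{\bm t})\,\ind_{\mathcal B}}{(KH)(V_k,(\bm V\wedge\bm t)_{-k})}\Big\}.
\]
Here $\mathcal B$ is the event that $t_k\leq V_k<t_k'$ and that each $j\neq k$ has $V_j\geq t_j$ or $\zeta_j=1$. This event is determined by $\mathcal W$, and so is $O^{\bm t}$ on it. The expectation is therefore zero by \eqref{eq:swap}.

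The same calculation with the two exit types interchanged gives
\[
\E\{f(\bm U\wedge\bm t)(\Psi_{\bm t}-\Psi_{\bm t'})\}
=\E\Big\{\zeta_k\,\frac{f(\bm V\wedge\bm t)\,\ind_{\mathcal B'}}{(SH)(V_k,(\bm V\wedge\bm t)_{-k})}\Big\},
\]
where $\mathcal B'$ has $\sigma_j=1$ in place of $\zeta_j=1$. This is zero by \eqref{eq:swap2}.

Let $\bm\tau=(\tau,\ldots,\tau)$. Define $F$ as the distribution of the outcome vector $\bm y$ under the measure $\Phi_{\bm\tau}\,d\Prb$, which is carried by uncensored records. Define $G$ as the distribution of $\bm U$ under $\Psi_{\bm\tau}\,d\Prb$. Both measures are nonnegative by construction. Raising the coordinates of $\bm t$ to $\tau$ one at a time gives
\begin{equation}
\E\{f(O^{\bm t})\Phi_{\bm t}\}=\int f(\bm y^{\bm t})\,F(d\bm y),\qquad
\E\{f(\bm U\wedge\bm t)\Psi_{\bm t}\}=\int f(\bm c\wedge\bm t)\,G(d\bm c),
\label{eq:FG}
\end{equation}
where $\bm y^{\bm t}$ is the uncensored record stopped at $\bm t$. Taking $\bm t=\bm0$ shows that $F$ and $G$ have mass one.

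\emph{Step 3: the two distributions generate the data.} Let $O^\star$ consist of the histories of $O$ through $\bm V$, with member $j$ marked as censored when $\sigma_j\neq0$. Let $\mathcal B^\pm$ be the event that every $j$ has $V_j=\tau$, $\zeta_j=1$, or $\sigma_j=\pm1$. Almost surely $\mathcal B^+=\{\bm U\leq\bm U'\}$, and $O^\star=O$ on this event. By \eqref{eq:swap},
\[
\E f(O)=\E\frac{f(O^\star)\ind_{\mathcal B^+}}{H(\bm V)}=\E\frac{f(O^\star)\ind_{\mathcal B^-}}{H(\bm V)}
=\E\{f(O^\star)\,\Phi_{\bm U'}(O)\,\Psi_{\bm U}(O')\}.
\]
Write $\operatorname{obs}(\bm y,\bm c)$ for the record produced by outcomes $\bm y$ and censoring times $\bm c$. Given $O'$, the factor multiplying $\Phi_{\bm U'}(O)$ is almost surely a function of $O^{\bm U'}$. The first identity in \eqref{eq:FG}, with $\bm t=\bm U'$, gives
\[
\E f(O)=\int\E\big[f\{\operatorname{obs}(\bm y,\bm U')\}\,\Psi_{\bm R(\bm y)}(O')\big]\,F(d\bm y).
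\]
The record $\operatorname{obs}(\bm y,\bm c)$ depends on $\bm c$ only through $\bm c\wedge\bm R(\bm y)$. The second identity in \eqref{eq:FG}, with $\bm t=\bm R(\bm y)$, now gives
\[
\E f(O)=\iint f\{\operatorname{obs}(\bm y,\bm c)\}\,G(d\bm c)\,F(d\bm y).
\]
Thus independent draws from $F$ and $G$ generate the observed distribution. \qed

\subsection{Proof of Theorem \ref{thm:test}}

Given the stratum labels, the pairs are independent. Under \eqref{eq:swap}, the array $(\phi_{lp})$ has the same distribution as $(e_p\phi_{lp})$ for every $\bm e$. At most a fraction $\alpha$ of the $2^n$ sign changes of any array lead to rejection, which proves the level statement.

For uniform random signs, $\E_{\bm e}\mathcal T(\bm e)\leq\sum_l2^{-l}n^{-1/2}=n^{-1/2}$. By Markov's inequality, the test rejects whenever $\mathcal T(1,\ldots,1)\geq n^{-1/2}/\alpha$. At an incompatible distribution, Theorem \ref{thm:char} shows that some $\phi_l$ has nonzero mean. The law of large numbers then gives $\liminf\mathcal T(1,\ldots,1)>0$ almost surely. \qed

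\section{Verification}

\subsection{Proof of Theorem \ref{thm:bound}}

Condition on $(A,\bm L)$ and fix $j\neq k$. Write $G_s=\{D_j>s\}$ and $E=\{D_k\leq\eta\}$. On $G_s$, put
\[
\mu_s=\mu_j(s,\bm X),\qquad B_s=\int_0^s\mu_u\,du,\qquad f_s=\{\mu_s-\mu_j^o(s)\}e^{-B_s}.
\]
The observed hazard is $\mu_j^o(s)=\E(\mu_se^{-B_s};G_s)/\E(e^{-B_s};G_s)$, and the denominator is at least $k_0\epsilon$. Consequently
\begin{equation}
\E(f_s;G_s)=0,\qquad \E(M_j\mid\bm X)=\int_0^\tau e^{-\Gamma s}f_s\ind_{G_s}\,ds.
\label{eq:mean}
\end{equation}
If primes denote an independent copy of $\bm X$, we also have
\begin{equation}
|f_s|\leq\E(|\mu_s-\mu_s'|\,\ind_{G_s'}\mid\bm X)/(k_0\epsilon).
\label{eq:gini}
\end{equation}
The contribution of member $j$ to $I_a$ is $I_{(j)}=\int_0^\tau\E(|f_s|;G_s)\,ds$.

\emph{Part (i).} Differentiating $e^{\Lambda_j(s)-B_s}$ gives
\[
\E\{\Delta_je^{\Lambda_j(R_j)}\mid\bm X\}-1=-\int_0^\tau e^{\Lambda_j(s)}f_s\ind_{G_s}\,ds.
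\]
The right side has mean zero and mean absolute value at most $I_{(j)}/k_0$. Thus $\widetilde F_a$ is a probability distribution within total variation distance $I_a/(2k_0)$ of $F_a$. Since $0\leq h_r\leq1$, part (i) follows.

\emph{Part (ii).} Suppose first that the hazards are nonincreasing. For a bounded function $\varphi$ of $\bm X$, define
\[
c_s(\varphi)=\Prb(G_s)\Cov(\varphi,\ind_E\mid G_s),\qquad
\iota_s(\varphi)=\E\{(\varphi-\varphi')_+;\ E\cap G_s\cap G_s'\}.
\]
For a lower set $\mathcal A$,
\[
\Prb(G_s)c_s(\ind_{\mathcal A})=\Prb(\mathcal A\cap E\cap G_s)\Prb(\mathcal A^c\cap G_s)-\Prb(\mathcal A^c\cap E\cap G_s)\Prb(\mathcal A\cap G_s).
\]
The first product is $\iota_s(\ind_{\mathcal A})$. By \eqref{eq:dep}, the second is at most $1-\rho$ times the first. Inequality \eqref{eq:dep} also implies $\Prb(\mathcal A\cap E\cap G_s)\geq\Prb(\mathcal A\cap G_s)\Prb(E\mid G_s)\geq\Prb(\mathcal A\cap G_s)\,\underline p(\eta)$. If $\varphi$ is nonincreasing on $G_s$, then $G_s^c\cup\{\varphi>v\}$ is a lower set for every $v$. Integrating over $v$ gives
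\begin{equation}
\rho\,\iota_s(\varphi)\leq c_s(\varphi)\leq\iota_s(\varphi)/\epsilon,\qquad
\iota_s(\varphi)\geq\tfrac12\underline p(\eta)\,\E(|\varphi-\varphi'|;G_s\cap G_s').
\label{eq:cone}
\end{equation}
Put $\beta(s)=c_s(\mu_s)\geq0$. Because $\iota_s(\varphi)$ is nonincreasing in $s$,
\begin{equation}
c_s(\mu_u)\leq\iota_u(\mu_u)/\epsilon\leq\beta(u)/(\rho\epsilon),\qquad u\leq s.
\label{eq:past}
\end{equation}

The function $f_s$ need not be monotone. However, for $\bm x\leq\bm x'$ in $G_s$,
\begin{align*}
f_s(\bm x)-f_s(\bm x')
&=\{\mu_s(\bm x)-\mu_s(\bm x')\}e^{-B_s(\bm x)}+\{\mu_s(\bm x')-\mu_j^o(s)\}\{e^{-B_s(\bm x)}-e^{-B_s(\bm x')}\}\\
&\geq k_0\{\mu_s(\bm x)-\mu_s(\bm x')\}-\bar\mu\{B_s(\bm x)-B_s(\bm x')\}.
\end{align*}
Hence $f_s-k_0\mu_s+\bar\mu B_s$ is nonincreasing on $G_s$, and the linear functional $c_s$ is nonnegative on it. With \eqref{eq:past}, we obtain
\[
c_s(f_s)\geq k_0\beta(s)-\frac{\bar\mu}{\rho\epsilon}\int_0^s\beta(u)\,du.
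\]
By \eqref{eq:mean}, $\E(M_j\ind_E)=\int_0^\tau e^{-\Gamma s}c_s(f_s)\,ds$. Put $W=\int_0^\tau e^{-\Gamma s}\beta(s)\,ds$. Fubini's theorem and the choice of $\Gamma$ give
\begin{equation}
\E(M_j\ind_E)\geq\Big(k_0-\frac{\bar\mu}{\rho\epsilon\Gamma}\Big)W=\frac{k_0}2W\geq c_0\,\underline p(\eta)I_{(j)}.
\label{eq:signal}
\end{equation}
The last step uses $\beta(s)\geq\frac12\rho\,\underline p(\eta)k_0\epsilon\,\E(|f_s|;G_s)$, which follows from \eqref{eq:gini} and \eqref{eq:cone}.

If the hazards are nondecreasing, the same decomposition shows that $-f_s+k_0\mu_s-\bar\mu B_s$ is nonincreasing. With $\beta(s)=c_s(-\mu_s)$, we get \eqref{eq:signal} for $-M_j$. In either case,
\begin{equation}
|\E\{M_j(\ind_E-Z_k)\}|\leq\Prb(C_k<D_k\leq\eta)\leq\bar\mu\eta\bar p(\eta),
\label{eq:hidden}
\end{equation}
whatever the joint distribution of $(C_j,C_k)$. Averaging over $j\neq k$ and $\bm L$ proves the first claim of (ii). If $I_a=0$, then $\E(M_j\mid\bm X)=0$, and \eqref{eq:hidden} proves the second.

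\emph{Part (iii).} By conditional independence, the left side of \eqref{eq:hidden} is at most
\[
\bar\mu\eta\int_0^\tau e^{-\Gamma s}\,\E(|f_s|;E\cap G_s)\,ds.
\]
Let $\varphi$ be whichever of $\pm\mu_s$ is nonincreasing. Since $\E(\varphi-\varphi';E\cap G_s\cap G_s')=\Prb(G_s)c_s(\varphi)\geq0$, inequalities \eqref{eq:gini} and \eqref{eq:cone} give
\[
\E(|f_s|;E\cap G_s)\leq2\iota_s(\varphi)/(k_0\epsilon)\leq2\beta(s)/(\rho\epsilon k_0).
\]
The error is therefore at most $\Gamma\eta W\leq k_0W/4$, and \eqref{eq:signal} gives the stated inequality. If $I_a=0$, conditional independence gives $\kappa_a(\eta)=0$. \qed

\subsection{Proof of Corollary \ref{cor:verify}}

Compute $\kappa_a(\eta)$ under a distribution $\Prb^*$ that satisfies Assumption \ref{ass:ind} and generates the same records, conditioning on $(A,\bm L)$. Under $\Prb^*$, the hazard of $C_k$ is $\mu_k^o\leq\bar\mu$, and $M_j$ has mean zero given all the outcomes. Also $\Prb^*(D_k\leq\eta)\leq\E(Z_k)/k_0\leq\bar p(\eta)/k_0$. As in \eqref{eq:hidden}, $|\kappa_a(\eta)|\leq\bar\mu\eta\bar p(\eta)/k_0$. Now apply Theorem \ref{thm:bound}(ii) to the true distribution and let $\eta\to0$. This gives $I_a=0$, and part (i) completes the proof. \qed

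\subsection{Proof of Proposition \ref{prop:frailty}}

We use two published results.
\begin{enumerate}
\item[(1)] If every positive power of a multivariate survival function is a survival function, the distribution is associated. In particular, any two lower sets are nonnegatively correlated \cite[Chapter 5]{resnick}.
\item[(2)] If $E_1,\ldots,E_q$ are events defined by $q$ independent variables, and $E_i$ does not depend on the $i$th variable, then $\Prb(\bigcap_iE_i)\leq\prod_i\Prb(E_i)^{1/(q-1)}$ \cite{finner}.
\end{enumerate}

Condition on $G_s=\{D_j>s\}$. Given $\theta$, the vector $\bm T$ of all event times in the cluster still has a survival function $e^{-\theta\Xi}$ whose positive powers are survival functions. It is stochastically nonincreasing in $\theta$. For a lower set $\mathcal A$, the function $p(\theta)=\Prb(\bm X\in\mathcal A\mid\theta,G_s)$ is therefore nondecreasing.

Take $\theta\geq\theta_2$ and $\theta'\leq\theta_1$, and put $u=1-p(\theta)$ and $u'=1-p(\theta')$. Given $\theta$, represent $\bm T$ as the coordinatewise minimum of $q$ independent vectors with exponent $\theta/q$. Let $\bm T^{(i)}$ be the minimum that omits the $i$th vector. If $(-\theta,\bm T)\notin\mathcal A$, then $(-\theta',\bm T^{(i)})\notin\mathcal A$ for every $i$. Each of these $q$ events has probability at most $u'$, because $(1-1/q)\theta\geq\theta'$. Result (2) gives $u'\geq u^{1-1/q}$. Since $1-(1-u)/q\geq u^{1/q}$, it follows that $u'\{1-(1-u)/q\}\geq u$, that is,
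\begin{equation}
p(\theta)-p(\theta')\geq q^{-1}p(\theta)\{1-p(\theta')\}.
\label{eq:odds}
\end{equation}
The same inequality holds for $\psi(\theta)=\Prb(D_k\leq\eta\mid\theta,G_s)$, and $1-\psi(\theta')\geq e^{-\theta_1b}$.

Write $\Cov(\psi,p)$ as an expectation over independent frailties $\theta>\theta'$, and keep only $\theta\geq\theta_2$ and $\theta'\leq\theta_1$. With all expectations conditional on $G_s$,
\begin{align*}
\Cov(\psi,p)&\geq q^{-2}e^{-\theta_1b}\,\E(\psi p;\theta\geq\theta_2)\,\E(1-p;\theta\leq\theta_1)\\
&\geq q^{-2}e^{-\theta_1b}\,\Prb(\theta\geq\theta_2\mid G_s)\,\Prb(\theta\leq\theta_1\mid G_s)\,\E(\psi p)\,\E(1-p).
\end{align*}
The second line uses the monotonicity of $\psi p$ and $1-p$. Conditioning on $G_s$ reweights $\theta$ by a nonincreasing function with values in $[e^{-\theta b},1]$, so the constant in that line is at least the stated $\rho$. Rearranging gives
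\[
\E\{\psi(1-p)\}\,\E(p)\leq(1-\rho)\,\E(\psi p)\,\E(1-p).
\]
By result (1), $\Prb(D_k\leq\eta,\bm X\in\mathcal A\mid G_s)\geq\E(\psi p)$ and $\Prb(D_k\leq\eta,\bm X\notin\mathcal A\mid G_s)\leq\E\{\psi(1-p)\}$. This proves \eqref{eq:dep}. \qed

\section{Confidence intervals}

\subsection{Proof of Theorem \ref{thm:ci}}
\label{app:upper}

Here $C$ denotes constants that depend only on those listed in the theorem. Let $\bar Z=N^{-1}\sum_kZ_k$. Condition \ref{cond:early} gives $\E(\bar Z)\leq d_1\eta$ and $\E(\bar Z^2)\leq d_1(\eta/N+\eta^2)$. With the true $\Lambda_j$, the contribution of a cluster to \eqref{eq:kappa} is at most $\bar Z$ in absolute value. Integration by parts shows that substituting $\widehat\Lambda_{ij}$ changes each $M_j$ by at most $e_m$. It therefore changes $\widehat\kappa_a$ by at most $e_m$ times the sample mean of $\bar Z$. By the Cauchy--Schwarz inequality,
\[
\E|\widehat\kappa_a-\kappa_a(\eta)|/\eta\leq C\{(mN\eta)^{-1/2}+m^{-1/2}\}\leq Cr_{m,N}.
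\]
With the true $\Lambda_j$, the estimator $\widehat\lambda^r$ is a two-sample U-statistic in clusters, with mean $\widetilde\lambda^r$ and kernel bounded by $k_0^{-2}$. Substituting $\widehat\Lambda_{ij}$ changes it by at most $2k_0^{-2}e_m$. Hence $\E|\widehat\lambda^r-\widetilde\lambda^r|\leq Cm^{-1/2}$.

Parts (i) and (ii) of Theorem \ref{thm:bound} give
\[
|\widetilde\lambda^r-\lambda^r|\leq\frac{|\kappa_0(\eta)|+|\kappa_1(\eta)|}{k_0c_0d_0\eta}+C\eta.
\]
Thus $|\widehat\lambda^r-\lambda^r|$ exceeds the first term of the half-width in \eqref{eq:ci} by at most a nonnegative variable with mean at most $Cr_{m,N}$. Markov's inequality proves coverage when $C_*\geq C$. Under Assumption \ref{ass:ind}, Corollary \ref{cor:verify} gives $I_a=0$, so $|\kappa_a(\eta)|/\eta\leq\bar\mu d_1\eta$. This proves the length bound after enlarging $C_*$. For conditionally independent censoring times, use part (iii) in place of part (ii). Then $\eta$ is constant and the terms of order $\eta$ are absent. \qed

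We finally verify Condition \ref{cond:fit} for exchangeable members without covariates. Within an arm, put $H(t)=\Prb(U_j\geq t)\geq\epsilon k_0$ and $H_C(t)=\Prb(U_j\leq t,\Delta_j=0)$, so that $\Lambda_j=\int dH_C/H$. The pooled estimates of $H$ and $H_C$ are averages over $j$ of empirical functions of $m$ independent observations. By the Dvoretzky--Kiefer--Wolfowitz and Minkowski inequalities, their largest uniform error $z$ satisfies $\E(z^2)\leq C/m$. Let $\widehat\Lambda=\min(\int d\widehat H_C/\widehat H,\ \bar\mu\tau)$. If $z\leq\epsilon k_0/2$, integration by parts gives $\sup|\widehat\Lambda-\Lambda_j|\leq Cz$. Otherwise the error is at most $\bar\mu\tau\leq Cz$.

\subsection{Proof of Theorem \ref{thm:rate}}
\label{app:lower}

The upper bounds follow from Theorem \ref{thm:ci}. For the lower bounds, suppose that $P_0$ and $P_1$ belong to the class, that $P_0$ satisfies Assumption \ref{ass:ind}, and that their samples are within total variation distance $v$. Under $P_0$, a valid interval contains both win probabilities with probability at least $1-2\alpha-v$. Hence
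\begin{equation}
\mathcal L\geq(1-2\alpha-v)\,|\lambda^+(P_0)-\lambda^+(P_1)|.
\label{eq:twopoint}
\end{equation}
If the chi-squared divergence per cluster is $\chi^2$, then $v\leq\frac12(e^{m\chi^2}-1)^{1/2}$.

\emph{Outcomes.} No nonfatal events occur. Given $\theta\in\{1,2\}$, death times are independent and exponential with rate $\theta$. We take $\Prb(\theta=2)=1/2$ under $P_0$ and $\Prb(\theta=2)=1/2+\delta$ under $P_1$, where $\delta\leq1/5$. Proposition \ref{prop:frailty}, with $q=2$ and $b=1$, gives \eqref{eq:dep} with $\rho=3e^{-3}/64>1/500$. The bounds involving $\epsilon,d_0,d_1$ follow from $1\leq\theta\leq2$. In every comparison, the control arm has $\Prb(\theta=2)=1/2$ and no censoring. The win probabilities differ by $b_0\delta$, where $b_0>0$ because the threshold for death is less than $\tau$.

With no censoring, $\chi^2\leq4\delta^2$. Taking $\delta=cm^{-1/2}$ with $c$ small proves the lower bound of order $m^{-1/2}$ for both classes. It remains to obtain the order $(mN)^{-1/3}$ for $\mathcal P$ when $N\leq\sqrt m$.

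\emph{Censoring.} In a cluster of type $(\theta,\xi)$, censoring times are independent of the deaths and of each other, with constant hazard $\xi$. Under $P_0$, the four types in $\{1,2\}\times\{0,2\}$ are equally likely, so Assumption \ref{ass:ind} holds. Under $P_1$, we move probability $\delta$ from type $(1,2)$ to a special type with $\theta=2$. Its members are independent, and each is exposed to independent censoring with hazard one. In addition, each member is selected with probability $1/2$ and given an exponential lag $\Omega$ with mean $\ell\leq\delta$. A selected member with $\Omega<D$ drops out at time $D-\Omega$, unless already censored.

\emph{Verification of Assumption \ref{ass:mono}.} Take $\bm X=(-\theta,\bm T_1,\ldots,\bm T_N)$. Given $\theta$, the type is independent of the death times. Under $P_0$, the censoring hazard is $\mu_0(t)=2e^{-2t}/(1+e^{-2t})\leq1$. Under $P_1$ and $\theta=1$, it does not depend on the death times, and it is at most $\mu_0(t)$ because the type with $\xi=2$ has lost weight. For $\theta=2$ and $D_j>t$, put $z=e^{-(D_j-t)/\ell}$ and $g=1-z(1-e^{-t/\ell})/2$. A member of a special cluster is uncensored at $t$ with probability $e^{-t}g$, so
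\[
\mu_j(t,\bm X)=\frac{\frac12e^{-2t}+\delta e^{-t}\{g+z/(2\ell)\}}{\frac14(1+e^{-2t})+\delta e^{-t}g}.
\]
The numerator increases with $z$ and the denominator decreases, so the hazard is nonincreasing in $D_j$. At $z=0$ it is a weighted average of $\mu_0(t)$ and $1$, so it is always at least $\mu_0(t)$. Thus it is nonincreasing in $\bm X$. Since $2e^{-t}\leq1+e^{-2t}$, it is at most $1+\delta/\ell$. Hence $P_1\in\mathcal P$ when $\ell=\delta$.

\emph{Distance between the observed distributions.} Put $c_\ell=(1+2\ell)^{-1}$ and $w(t)=1-\ell c_\ell(1-e^{-t/\ell})$. Consider a member of a special cluster, first without the independent censoring. Observed deaths have density $e^{-2t}(1+e^{-t/\ell})$, dropouts have density $c_\ell e^{-2t}$, and the probability of neither by time $t$ is $e^{-2t}w(t)$. Restoring the independent censoring gives the following densities and masses.
\begin{center}
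\begin{tabular}{@{}lccc@{}}
\toprule
Type & Death at $t$ & Censoring at $t$ & Followed to $\tau=1$\\
\midrule
$(1,2)$ & $e^{-3t}$ & $2e^{-3t}$ & $e^{-3}$\\
Special & $e^{-3t}(1+e^{-t/\ell})$ & $e^{-3t}\{c_\ell+w(t)\}$ & $e^{-3}w(1)$\\
\bottomrule
\end{tabular}
\end{center}
The chi-squared divergence of the second row from the first is at most $\ell/2+(3\ell/2)^2\leq\ell$. Now reveal the type of each cluster, but report the special type as $(1,2)$. The reported label has the same distribution under $P_0$ and $P_1$. Under $P_1$, a cluster labeled $(1,2)$ is special with probability $4\delta$. By the data processing inequality,
\begin{equation}
\chi^2\leq\tfrac14(4\delta)^2\{(1+\ell)^N-1\}\leq4\delta^2(e^{N\ell}-1).
\label{eq:chi}
\end{equation}
Take $\ell=\delta=c(mN)^{-1/3}$ with $c\leq1/5$. Since $N\leq\sqrt m$, we have $N\ell\leq1$, and so $m\chi^2\leq7mN\delta^3=7c^3$. For small $c$, \eqref{eq:twopoint} completes the proof. \qed

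\subsection{Proof of Proposition \ref{prop:need}}

Each case applies \eqref{eq:twopoint}, with the control arm of Appendix \ref{app:lower} and no nonfatal events.

(a) Let the members be independent, with death and censoring hazards equal to one while under observation. After censoring, let the death hazard be one under $P_0$ and two under $P_1$. The observed distributions coincide, but the survival functions are $e^{-t}$ and $(1+t)e^{-2t}<e^{-t}$. Under $P_1$, the censoring hazard given $D>t$ is $2/\{1+2(D-t)\}$, which is monotone and at most two. All requirements of $\mathcal P$ other than \eqref{eq:dep} hold.

(b) Let $\theta$ be uniform on $\{1,2\}$. Given $\theta$, members are independent, with death hazard $\theta$ and censoring hazard one while under observation. Under $P_0$, the death hazard remains $\theta$ after censoring. For $P_1$, fix a small $\delta>0$, and put $S(t)=e^{-\theta(t+\delta t^2)}$ and $H(t)=e^{-(\theta+1)t}$. Let the death hazard after censoring be
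\[
\gamma(t)=\theta\big[1+2\delta tS(t)/\{S(t)-H(t)\}\big]\quad(t\leq1),\qquad\gamma(t)=\theta\quad(t>1).
\]
Since $(S-H)'=H-\gamma(S-H)$, the survival function given $\theta$ equals $S$ on $[0,1]$. Proposition \ref{prop:frailty} applies, and the outcome requirements of $\mathcal P$ hold for small $\delta$.

By Bayes's rule, the censoring hazard at $t$ given $(\theta,D)$ is the density of $D$ for a member censored at $t$ divided by its density for a member under observation at $t$. As $\delta\to0$, $\gamma/\theta\to1$ uniformly, so this ratio tends to one uniformly. It is therefore at most two for a small fixed $\delta$. The observed distributions coincide and the win probabilities differ.

(c) Use the construction of Appendix \ref{app:lower} with $\delta=1/5$, and let $\ell\to0$. The hazard remains monotone, the win probabilities differ by $b_0/5$, and \eqref{eq:chi} tends to zero. \qed

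\end{document}
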